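# A Nearly Compatible Continuation Model Can Be Hard to Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome-dependent eligibility trace evaluates an action by one true transition followed by an induced model. A recent polynomial-time test decides whether this evaluator preserves all action gaps exactly. We determine how far that test can be made quantitative. We consider known finite MDPs with horizon $H=1/(1-\gamma)$ and maximize the gap error over stationary policies and state–action rewards in $[-1,1]$. Suppose that, at each state, the model changes the probabilities of at most $b\ge2$ successors. Semidefinite programming then estimates this error within a factor $O(H^2\sqrt{b/\log b})$, for any number of states and actions. The same number estimates the largest true advantage that the evaluator reverses. For every fixed $b$ and rational $\gamma\in[1/2,1)$, the factor is optimal up to an absolute constant unless $\mathsf P=\mathsf{NP}$. The lower bound holds when the trace coefficient is the exact likelihood of the observed transition. Already with $b=2$, four actions and large $H$, it is NP-hard to tell whether every gap error is $O(1/H)$ or an advantage of order $H$ is reversed.

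## 1 Introduction

A model can be nearly harmless without there being an efficient way to confirm it. Anonymous (2026) shows that a transition-dependent product trace replaces the environment $P$ by a kernel $B$ after the first step. Their Theorem 5 decides by linear algebra whether this replacement preserves every comparison, for all rewards and stationary policies. Such a kernel is called *compatible*. A fitted coefficient will rarely satisfy these equations exactly, so the size of the violation matters.

A rare outcome illustrates the difficulty. Suppose that one transition has probability of order $1/H$. Weighting the trace by its likelihood lowers this probability to order $1/H^2$. If every policy mixes quickly, action gaps move by only $O(1/H)$. Now suppose that some policy keeps several regions apart, and the rare transition is the only exit from one of them. The distortion is met on about $H$ visits, and each exit changes the return by about $H$. A gap can then move by order $H$. We show that deciding between these two situations is NP-hard.

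How tight can an efficient error bound be? Proposition B.4 of Anonymous (2026) gives a bound that vanishes exactly on compatible kernels, with no guarantee of tightness elsewhere. Section 3 shows that it can be too large by order $H^3$. Proposition 3 removes one factor of $H$ by capping the weights in that bound. Theorem 5 attains the factor $O(H^2\sqrt{b/\log b})$, and Theorem 6 matches it in both parameters at once (Table 1).

Table 1: **The best efficient bound loses a factor of order $H^2\sqrt{b/\log b}$.** Entries compare a bound with the true worst-case gap error. The last row assumes $\gamma\ge1/2$ and $\mathsf P\ne\mathsf{NP}$.

| Bound | Overestimation factor |
|---|---|
| Anonymous (2026), with a given baseline | can be $H^2(2H-1)$ at $b=2$ |
| Capped residual (Proposition 3) | at most $120H^2\sqrt b$ |
| Semidefinite residual (Theorem 5) | $O(H^2\sqrt{b/\log b})$ |
| Any polynomial-time bound (Corollary 7) | $\Omega(H^2\sqrt{b/\log b})$ in the worst case |

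## 2 From exact compatibility to worst-case error

**The evaluator.** There are $n$ states and $m$ state–action pairs. Fix $0<\gamma<1$ and stochastic $P,B\in\mathbb R^{m\times n}$, and put $E=B-P$. For a stationary randomized policy, $\Pi_\pi\in\mathbb R^{n\times m}$ takes the policy average at each state. The true and mixed action values are

$$
Q_P^\pi=r+\gamma PV_P^\pi,\qquad Q_G^\pi=r+\gamma PV_B^\pi,\qquad V_X^\pi=(I-\gamma\Pi_\pi X)^{-1}\Pi_\pi r .
$$

Anonymous (2026, Eq. (9)) identifies $Q_G^\pi$ as the fixed point of a trace with a fixed transition-dependent coefficient $g$. The *self-likelihood* coefficient $g_{ij}=P_{ij}$ is the transition-only form of the Chunked-TD rule with a perfect model (Ramesh et al., 2024). It gives

$$
E_{ij}=P_{ij}\big(P_{ij}-\|P_i\|_2^2\big). \tag{1}
$$

A row that is uniform on its support is unchanged. In a two-outcome row, probability $p$ becomes $3p^2-2p^3$.

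Throughout, $b\ge2$ is an integer such that, for each state $s$, the rows $E_{sa}$ are supported on a common set of at most $b$ successors. Dense models are covered by $b=n$. Logarithms are natural, and

$$
\Lambda=H^2\sqrt{b/\log b}.
$$

**Two measures of failure.** A comparison is an ordered triple $j=(s,a,a')$, with $a=a'$ allowed. Let $\Delta_P$ and $\Delta_G$ be its $a$-minus-$a'$ gaps under $Q_P^\pi$ and $Q_G^\pi$. Taking suprema over $j$, $\pi$ and $r\in[-1,1]^m$, define

$$
\mathrm{Err}=\sup|\Delta_G-\Delta_P|,\qquad
\mathrm{Loss}=\sup\big(\{0\}\cup\{\Delta_P:\Delta_G<0\}\big).
$$

Thus $\mathrm{Loss}$ is the largest true advantage of an action over one that the evaluator strictly prefers. Clearly $\mathrm{Loss}\le\mathrm{Err}$.

**Model error as a reward.** Let $D$ have rows $D_j=P_{sa}-P_{sa'}$, and put $R^\pi=(I-\gamma\Pi_\pi P)^{-1}$. For $f\in\mathbb R^m$, set

$$
u^\pi(f)=DR^\pi\Pi_\pi f,\qquad M(f)=\max_\pi\|u^\pi(f)\|_\infty,\qquad M_*=\max_{v\in[-1,1]^n}M(Ev).
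$$

**Lemma 1 (Bounded test values).** *For all stochastic $P,B$,*

$$
\gamma^2M_*/6\le\mathrm{Loss}\le\mathrm{Err}\le\gamma^2HM_* .
$$

Appendix A.1 gives the proof. It remains to estimate $M_*$, which maximizes over policies and test values jointly.

## 3 A valid bound, a loose certificate

Fix a deterministic baseline with actions $a_0(s)$, averaging matrix $\Pi_0$ and resolvent $R^0$. Define

$$
O=DR^0,\qquad w_{js}=|O_{js}|,\qquad A=O\Pi_0E,
$$
$$
x_{sa}=E_{sa}-E_{s,a_0(s)},\qquad d_s=\max_a\|x_{sa}\|_1 .
$$

For rewards in $[-1,1]$ and rows restricted to comparisons with the baseline, the bound of Anonymous (2026, Proposition B.4) is

$$
\gamma^2H\,(1+\gamma H\|D\|_\infty)\Big(\|A\|_\infty+\max_j\sum_sw_{js}d_s\Big). \tag{2}
$$

**A four-state example.** At state $s$, the baseline action stays put. A second action moves to $y$ with probability $3/4$ and to $y'$ otherwise. Both $y$ and $y'$ lead to an absorbing state. Self-likelihood weighting changes $3/4$ to $27/32$, so $d_s=3/16$. Also $A=0$, $\|D\|_\infty=2$ and $w_{js}=H$. The bound (2) therefore equals $\frac3{16}\gamma^2H^2(2H-1)$.

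The second action can be used only once, and the values of $y,y'$ differ by at most $2$. Hence $\mathrm{Err}=\frac3{16}\gamma^2$. The bound charges all $H$ baseline visits for a deviation that ends those visits.

**Capping the weights.** We allow only one unit of total weight. For $\phi\ge0$, let

$$
\begin{aligned}
N_j(\phi)&=\max\Big\{\sum_sy_s\phi_s:\ 0\le y_s\le w_{js},\ \sum_sy_s\le1\Big\}\\
&=\min_{\tau\ge0}\Big\{\tau+\sum_sw_{js}(\phi_s-\tau)_+\Big\}.
\end{aligned} \tag{3}
$$

The equality is linear programming duality. The function $N=\max_jN_j$ is monotone, convex and positively homogeneous, and it can be computed by sorting. Write $\phi_s(f)=\max_a|f(s,a)-f(s,a_0(s))|$.

**Lemma 2 (One baseline controls all policies).** *For every $f\in\mathbb R^m$ and comparison $j$,*

$$
\sum_sw_{js}\big(\phi_s(f)-M(f)\big)_+\le2M(f). \tag{4}
$$

*In particular, $N(\phi(f))\le3M(f)$. In the other direction,*

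$$
M(f)\le4H\big(\|O\Pi_0f\|_\infty+N(\phi(f))\big). \tag{5}
$$

**Proof idea.** A reward difference larger than $M(f)$ fixes the sign of its advantage under every policy. Deviations at such states cannot cancel if their signs are aligned with a row of $O$. The remaining differences are uniformly small and accumulate over only one horizon.

**Proposition 3 (Capped residual).** *For every baseline, $U_1=4\gamma^2H^2(\|A\|_\infty+N(d))$ satisfies*

$$
\mathrm{Err}\le U_1\le120H^2\sqrt b\;\mathrm{Loss}.
$$

Appendix A.2 proves both statements. A large capped residual thus guarantees an actual reversal, with a stated margin and bounded rewards.

## 4 How tight can an efficient certificate be?

The vector $d$ lets each state use its own test value. A semidefinite program can require these values to share a second-moment bound. For each comparison $j$, let $S_j$ be the optimum of

$$
\begin{aligned}
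\max\quad&\sum_{s,a}w_{js}\,x_{sa}z_{sa}\\
\text{subject to}\quad&\|z_{sa}\|_\infty\le\lambda_{sa},\qquad\sum_a\lambda_{sa}\le1,\qquad\sum_{s,a}w_{js}\lambda_{sa}\le1,\\
&\Sigma_{ii}\le1,\qquad\sum_a\frac{z_{sa}z_{sa}^{\mathsf T}}{\lambda_{sa}}\preceq\Sigma\quad\text{for every }s .
\end{aligned} \tag{6}
$$

The variables are $z_{sa}\in\mathbb R^n$, scalars $\lambda_{sa}$ and a symmetric matrix $\Sigma$. Terms with $\lambda_{sa}=0$ are omitted. By Schur complementation, the last constraint is a linear matrix inequality.

Given $\Sigma$, define a random test value $W\in[-1,1]^n$. With probability $1/2$, its coordinates are independent uniform signs. Otherwise, draw $G\sim\mathcal N(0,\Sigma)$ and clip each coordinate of $G/\sqrt{2\log(8b)}$ to $[-1,1]$.

**Lemma 4 (Tail-preserving rounding).** *Let $v$ be a symmetric random vector in $[-1,1]^n$ with $\mathbb Evv^{\mathsf T}\preceq\Sigma$, where $\Sigma_{ii}\le1$. Let $\psi(v)=\max_a|x_av|$ for finitely many rows supported on a common set of at most $b$ coordinates. With $\rho=32\sqrt{b/\log b}$,*

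$$
\Pr[\rho\,\psi(W)\ge t]\ge\tfrac1{11}\Pr[\psi(v)\ge t]\qquad\text{for every }t>0 .
$$

The law of $W$ depends only on $\Sigma$ and $b$, so one draw serves all states. We need tails, rather than just means, because the cap in Eq. (3) may select a small fraction of the weight.

**Theorem 5 (Efficient certificate).** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, given rational $P,B,\gamma$, returns $U$ with*

$$
\mathrm{Err}\le U\le C\Lambda\,\mathrm{Loss}.
$$

*The running time is polynomial even when $b$ and $\gamma$ vary with the input.*

The algorithm replaces $N(d)$ in $U_1$ by an estimate of $\max_jS_j$. Appendices A.3 and A.4 contain the proofs.

## 5 From split sets to reversed comparisons

The certificate applies to any stochastic $B$. The lower bound needs only the kernel induced by exact likelihoods.

**Theorem 6 (Matching hardness).** *There is an absolute constant $c>0$ with the following properties. Fix a rational $\gamma\in[1/2,1)$, and restrict to instances in which $B$ is given by Eq.* (1).

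1. *For every fixed $b\ge2$ with $c\Lambda>1$, there is $t>0$ such that distinguishing $\mathrm{Err}\le t$ from $\mathrm{Loss}\ge c\Lambda t$ is NP-hard.*
2. *If $H>10^4$, distinguishing $\mathrm{Err}\le10^4/H$ from $\mathrm{Loss}\ge H/10^4$ is NP-hard. This holds with $b=2$ and at most four actions per state. The number of states in this reduction does not depend on $\gamma$.*

**Proof idea.** Four hub states are joined in pairs by copies of a set-splitting instance. A splitting lets a policy keep all hubs apart. If every coloring fails on a constant fraction of the sets, every policy mixes the hubs at a constant rate.

We attach a *probe*, containing all nonuniform rows, to one hub. Separation magnifies its error twice: through repeated visits and through the values of its destinations. A second constraint problem inside the probe decides whether its $b$ signed errors can be aligned. Both problems encode the same formula, so their gaps multiply. Appendix B gives the construction.

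**Corollary 7 (Approximation threshold).** *Assume $\mathsf P\ne\mathsf{NP}$. For fixed $b\ge2$ and rational $\gamma\in[1/2,1)$, the best polynomial-time approximation factor for either $\mathrm{Err}$ or $\mathrm{Loss}$ is $\Theta(\Lambda)$, with absolute constants. When $\gamma$ is part of the input, no factor $n^kH^{2-\delta}$ is achievable for any constants $k$ and $\delta>0$, even at $b=2$.*

**What the lower bound excludes.** Unsatisfiable formulas produce the models with small error. Short, efficiently checkable proofs that all these models have $\mathrm{Loss}<c\Lambda t$ would therefore imply $\mathsf{NP}=\mathsf{coNP}$. This covers certificates that are handed an ideal baseline or any other polynomial-size witness.

In part 2, all changed rows belong to single-action states. Ordinary evaluation in $B$ then has the same gaps as mixed evaluation. That part therefore also applies to a model used for every transition.

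## 6 Related work

The closest work is Anonymous (2026), which introduces the mixed evaluator, the exact test and the bound (2). We use its resolvent identity, its matrix $O$ and the reward perturbation from its Lemma B.1. Batra (2026) characterizes exact equivalence of ordinary models, using the value-prescribing rewards that also appear in Appendix A.1. Value equivalence asks for matching Bellman updates (Grimm et al., 2020).

The simulation lemma converts transition error into value error with a factor of order $H^2$, and its worst case is known (Kearns & Singh, 2002; Lobel & Parr, 2024). Worst-case tightness leaves open whether an algorithm can recognize a better instance. Theorem 6 addresses that question for action gaps.

Our twin set states and shared element states come from Kiefer & Tang (2020). They use set splitting to show that making two trace distributions mutually singular is NP-hard, although making them unequal is tractable. Tsitsiklis (2007) proves that checking the unichain condition is NP-hard. Those results concern qualitative properties. Our reduction turns separation into an approximation gap through the theorems of Håstad (2001) and Chan (2016).

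Equation (3) has the form of conditional value-at-risk (Rockafellar & Uryasev, 2000). Clipped Gaussian rounding is used by Charikar & Wirth (2004). Random signs give a $\sqrt{n/\log n}$ factor for maximizing a single norm over the cube (Khot & Naor, 2008). Lemma 4 instead needs one draw that works for many overlapping seminorms at every threshold.

## 7 Scope and conclusion

The results concern exact population values, known kernels and a continuation model that does not depend on the reward or policy. The supremum covers all bounded state–action rewards. The hard instances contain large uniform rows, since $b$ counts only changed probabilities. Part 1 of Theorem 6 also lets the number of actions grow with $b$. The constants are large and have not been optimized.

Within this setting, exact compatibility has an efficient quantitative counterpart with no dependence on the number of states beyond $b$. For $\gamma\ge1/2$, its factor $H^2\sqrt{b/\log b}$ can be improved only by a constant unless $\mathsf P=\mathsf{NP}$.

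## Reproducibility statement

There are no experiments. The appendices prove every new statement and state the external hardness results that they use.

## AI use statement

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## References

Anonymous. A contractive Bellman update can solve the wrong Bellman equation. Under review at ICLR 2027, 2026.

Neal Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

Siu On Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016.

Moses Charikar and Anthony Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.

Christopher Grimm, André Barreto, Satinder Singh, and David Silver. The value equivalence principle for model-based reinforcement learning. In *NeurIPS*, 2020.

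Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Subhash Khot and Assaf Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38(4), 2008.

Stefan Kiefer and Qiyi Tang. Comparing labelled Markov decision processes. In *FSTTCS*, 2020. arXiv:2009.11643.

Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Journal*, 2024.

Aditya Ramesh, Kenny Young, Louis Kirsch, and Jürgen Schmidhuber. Sequence compression speeds up credit assignment in reinforcement learning. In *ICML*, 2024.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.

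Stanisław Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2), 1976.

John Tsitsiklis. NP-hardness of checking the unichain condition in average cost MDPs. *Operations Research Letters*, 35(3), 2007.

## A Proofs for the certificates

Matrix norms are induced infinity norms. We use $\|D\|_\infty\le2$ and $\|R^\pi\|_\infty=H$.

### A.1 Bounded test values

*Proof of Lemma 1.* The two Bellman equations give $V_B^\pi-V_P^\pi=\gamma R^\pi\Pi_\pi EV_B^\pi$. Hence

$$
\Delta_G-\Delta_P=\gamma D_j(V_B^\pi-V_P^\pi)=\gamma^2u_j^\pi(EV_B^\pi). \tag{A.1}
$$

Since $\|V_B^\pi\|_\infty\le H$, the upper bound follows.

For the lower bound, assume $M_*>0$. Comparisons are ordered, so there are $v\in[-1,1]^n$, $\pi$ and $j=(s,a,a')$ with $u_j^\pi(Ev)=-M_*$. Necessarily $a\ne a'$.

The reward $r_0(y,c)=v(y)-\gamma B_{yc}v$ has norm at most $1+\gamma$ and gives $V_B^\pi=v$. Its mixed gap is $\Delta_0=-\gamma(E_{sa}-E_{sa'})v$, so $|\Delta_0|\le4\gamma$.

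Let $h$ vanish away from $s$, with $h(s,c)=\mathbf 1\{c=a\}-\pi(a\mid s)$. Then $\Pi_\pi h=0$, $\|h\|_\infty\le1$ and $h(s,a)-h(s,a')=1$. For small $\eta>0$, the reward $r_0-(\Delta_0+\eta)h$ has norm at most $6$ and still gives $V_B^\pi=v$. Its mixed gap is $-\eta$. By Eq. (A.1), its true gap is $\gamma^2M_*-\eta$. Divide the reward by $6$ and let $\eta\downarrow0$. □

### A.2 The capped residual

*Proof of Lemma 2.* Suppress the argument $f$. Write $V^\pi=R^\pi\Pi_\pi f$, and use superscript $0$ for the baseline. For $u$ indexed by comparisons, define

$$
\alpha^\pi[u](s)=\sum_a\pi(a\mid s)\big[f(s,a)-f(s,a_0(s))+\gamma u_{(s,a,a_0(s))}\big].
$$

Multiplying $V^\pi-V^0$ by $I-\gamma\Pi_0P$ and by $I-\gamma\Pi_\pi P$ gives, respectively,

$$
V^\pi-V^0=R^0\alpha^\pi[u^\pi],\qquad V^\pi-V^0=R^\pi\alpha^\pi[u^0]. \tag{A.2}
$$

To prove Eq. (4), choose $a_s$ so that $t_s=f(s,a_s)-f(s,a_0(s))$ has $|t_s|=\phi_s$. Put

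$$
I_\pm=\{s:\phi_s>M,\ \pm O_{js}t_s>0\}.
$$

Let $\pi_\pm$ use $a_s$ on $I_\pm$ and the baseline elsewhere. The first identity in Eq. (A.2) and $\|u^{\pi_\pm}\|_\infty\le M$ yield

$$
\pm(u_j^{\pi_\pm}-u_j^0)\ge\sum_{s\in I_\pm}w_{js}(\phi_s-M).
$$

Adding these inequalities bounds the left side of Eq. (4) by $u_j^{\pi_+}-u_j^{\pi_-}\le2M$. Taking $\tau=M$ in Eq. (3) gives $N(\phi)\le3M$.

For Eq. (5), put $\nu=N(\phi)$. Each minimizing $\tau$ in Eq. (3) is at most $\nu$. Therefore $\sum_sw_{js}(\phi_s-\nu)_+\le\nu$ for every $j$.

Fix $\pi$. Since $|\alpha^\pi[u^0](s)|\le\phi_s+\gamma\|u^0\|_\infty$, we can split $\alpha^\pi[u^0]=\alpha'+\alpha''$ with

$$
\|\alpha'\|_\infty\le\nu+\gamma\|u^0\|_\infty,\qquad|\alpha''(s)|\le(\phi_s-\nu)_+ .
$$

Thus $\|O\alpha''\|_\infty\le\nu$. The second identity in Eq. (A.2), with $R^\pi=R^0+\gamma R^\pi(\Pi_\pi-\Pi_0)PR^0$, gives

$$
u^\pi=u^0+O\alpha''+DR^\pi\big[\alpha'+\gamma(\Pi_\pi-\Pi_0)PR^0\alpha''\big].
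$$

Each row of $(\Pi_\pi-\Pi_0)PR^0$ is a convex combination of rows of $O$. Using $\gamma H=H-1$, we obtain

$$
\begin{aligned}
\|u^\pi\|_\infty&\le\|u^0\|_\infty+\nu+2H\big(\gamma\|u^0\|_\infty+(1+\gamma)\nu\big)\\
&=(2H-1)\|u^0\|_\infty+(4H-1)\nu .
\end{aligned}
$$

Since $u^0=O\Pi_0f$, this proves Eq. (5). □

*Proof of Proposition 3.* For $v\in[-1,1]^n$, we have $\|Av\|_\infty\le\|A\|_\infty$ and $\phi(Ev)\le d$. Equation (5) and Lemma 1 give $\mathrm{Err}\le U_1$.

For the converse, maximizing $\|u^0(Ev)\|_\infty$ over $v$ gives

$$
\|A\|_\infty\le M_* . \tag{A.3}
$$

For uniform signs $\xi$, Khinchin's inequality states that $\mathbb E|x\xi|\ge\|x\|_2/\sqrt2$ (Szarek, 1976). Each $x_{sa}$ has at most $b$ nonzero entries, so $d_s\le\sqrt{2b}\,\mathbb E\phi_s(E\xi)$. Jensen's inequality and Lemma 2 give $N(d)\le3\sqrt{2b}\,M_*$.

For $b\ge2$ we have $1+3\sqrt{2b}\le5\sqrt b$. Hence $U_1\le20\gamma^2H^2\sqrt b\,M_*$, and Lemma 1 finishes the proof. □

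### A.3 Rounding at every threshold

*Proof of Lemma 4.* Restrict all vectors and $\Sigma$ to the common support, which has dimension at most $b$. Rescale the rows so that $t=1$. Put

$$
\delta=\Pr[\psi(v)\ge1],\qquad\theta=\tfrac12\sqrt{\log b/b},
$$

and assume $\delta>0$. Note that $1/\rho=\theta/16$. Since $3/32>1/11$, it suffices to show that one branch of $W$ has $\psi\ge\theta/16$ with probability at least $3\delta/16$. Let $\xi$ denote the uniform signs.

**A long row.** Suppose that some row $x$ has $\|x\|_2\ge\theta/8$. We have $\mathbb E(x\xi)^2=\|x\|_2^2$ and $\mathbb E(x\xi)^4\le3\|x\|_2^4$. The Paley–Zygmund inequality gives $\Pr[|x\xi|\ge\|x\|_2/2]\ge3/16$, as required.

**A row with large variance.** Suppose that some row has $x\Sigma x^{\mathsf T}\ge1/(4\sqrt b)$. Put $T=\sqrt{2\log(8b)}$, so $T\le\sqrt{8\log b}$. Some coordinate is clipped with probability at most $2be^{-T^2/2}=1/4$. A centered Gaussian exceeds half its standard deviation in magnitude with probability at least $3/5$.

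With probability more than $1/4$, the Gaussian branch therefore has

$$
\psi\ge\frac1{4b^{1/4}T}\ge\frac{\theta\,b^{1/4}}{2\sqrt8\,\log b}\ge\frac\theta{16}.
$$

The last step uses $\log b\le(4/e)b^{1/4}$.

**The remaining case.** Every row now has $\|x\|_2<\theta/8$ and $x\Sigma x^{\mathsf T}<1/(4\sqrt b)$. Let $J$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $\sqrt b$, and put $\tilde v=Jv$. Since $I-J\preceq\Sigma/\sqrt b$ and $\|v\|_2\le\sqrt b$, every row vector $y$ satisfies

$$
|y(v-\tilde v)|\le b^{1/4}\sqrt{y\Sigma y^{\mathsf T}}. \tag{A.4}
$$

Coordinate vectors give $|\tilde v_i|\le2b^{1/4}$. Hence $\theta|\tilde v_i|\le(\log b/\sqrt b)^{1/2}<1$, and

$$
L_v(\xi)=\prod_i(1+\theta\tilde v_i\xi_i)
$$

is a probability density with respect to uniform signs. Under it, the coordinates are independent with means $\theta\tilde v_i$.

If $\psi(v)\ge1$, choose a row $x$ with $|xv|\ge1$. Equation (A.4) gives $|x\tilde v|\ge1/2$. Under $L_v$, the variable $x\xi$ has mean of magnitude at least $\theta/2$ and standard deviation at most $\theta/8$. By Chebyshev's inequality, $\mathcal F=\{\psi(\xi)\ge\theta/4\}$ has $L_v$-probability at least $3/4$.

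Let $Z(\xi)=\mathbb E_v[L_v(\xi)\mid\psi(v)\ge1]$, so that $\mathbb E_\xi[Z\mathbf 1_{\mathcal F}]\ge3/4$. Draw $v,v'$ independently from this conditional law, which is symmetric. Then

$$
\begin{aligned}
\mathbb E_\xi Z^2&=\mathbb E\prod_i(1+\theta^2\tilde v_i\tilde v_i')
\le\mathbb E\exp\big(\theta^2\langle\tilde v,\tilde v'\rangle\big)\\
&=\mathbb E\cosh\big(\theta^2\langle\tilde v,\tilde v'\rangle\big)
\le1+\frac{e^{\theta^2b}}{b^2}\,\mathbb E\langle\tilde v,\tilde v'\rangle^2 .
\end{aligned}
$$

The last step uses $|\langle\tilde v,\tilde v'\rangle|\le b$ and $\cosh(ay)\le1+a^2e^y$ for $|a|\le1$, $y\ge0$.

For fixed $v$, we have $\langle\tilde v,\tilde v'\rangle=\langle\tilde v,v'\rangle$. Removing the conditioning on $v'$ bounds its second moment by $\tilde v^{\mathsf T}\Sigma\tilde v/\delta\le b^{3/2}/\delta$. Since $e^{\theta^2b}=b^{1/4}$, it follows that $\mathbb E_\xi Z^2\le2/\delta$. Cauchy–Schwarz now gives $\Pr[\mathcal F]\ge9\delta/32$. □

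### A.4 The semidefinite certificate

*Proof of Theorem 5.* We first show that

$$
\max_{v\in[-1,1]^n}N_j(\phi(Ev))\le S_j\le23\rho M_* . \tag{A.5}
$$

Write $\psi_s(v)=\phi_s(Ev)=\max_a|x_{sa}v|$.

For the left inequality, fix $v$ and weights $y$ feasible in Eq. (3). Set $\Sigma=vv^{\mathsf T}$. At each state with $w_{js}>0$, choose an action $a$ attaining $\psi_s(v)$. Set $\lambda_{sa}=y_s/w_{js}$ and $z_{sa}=\pm\lambda_{sa}v$, with the sign that makes $x_{sa}z_{sa}\ge0$. Set all other variables to zero. This point is feasible in Eq. (6) and has objective $\sum_sy_s\psi_s(v)$.

For the right inequality, take any feasible point. Let $v_s$ equal each of $\pm z_{sa}/\lambda_{sa}$ with probability $\lambda_{sa}/2$, and zero with the remaining probability. Lemma 4 applies to every pair $(v_s,\psi_s)$ with the same $W$. Integrating over $t>\rho M_*$ gives

$$
\mathbb E(\psi_s(v_s)-\rho M_*)_+\le11\rho\,\mathbb E(\psi_s(W)-M_*)_+ .
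$$

Because $\sum_{s,a}w_{js}\lambda_{sa}\le1$, the objective is at most

$$
\rho M_*+\sum_sw_{js}\,\mathbb E(\psi_s(v_s)-\rho M_*)_+
\le\rho M_*+11\rho\,\mathbb E\sum_sw_{js}(\psi_s(W)-M_*)_+ .
$$

Every realization of $W$ has $M(EW)\le M_*$. Equation (4) therefore bounds the last sum by $2M_*$, which proves Eq. (A.5).

Next we compute $\widehat S_j\in[S_j,2S_j]$. Equation (A.5) and the constraints give

$$
\max_s\min\{1,w_{js}\}d_s\le S_j\le\sum_sw_{js}d_s .
$$

Thus $S_j=0$ can be detected exactly. Otherwise we have a positive rational lower bound of polynomial bit length.

All feasible variables lie in $[-1,1]$. Since $\sum_sw_{js}\le2H$, the feasible set contains a ball of radius $1/\mathrm{poly}(m,H)$ around $\Sigma=I/2$, $z=0$, $\lambda_{sa}=1/(4Hm)$. For a semidefinite program with such inner and outer balls, the ellipsoid method attains additive error $\eta$ in time polynomial in the encoding length and $\log(1/\eta)$ (Grötschel et al., 1988). This yields $\widehat S_j$.

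Return $U=4\gamma^2H^2(\|A\|_\infty+\max_j\widehat S_j)$. Lemma 1, Eq. (5) and the left side of Eq. (A.5) give $\mathrm{Err}\le U$. Equation (A.3), the right side of Eq. (A.5) and Lemma 1 give

$$
U\le188\rho\gamma^2H^2M_*\le1128\rho H^2\,\mathrm{Loss}.
$$

Since $\rho H^2=32\Lambda$, the theorem follows. □

## B Hardness of approximate compatibility

### B.1 Two gap problems

We use the following polynomial-time reductions from satisfiability.

**Set splitting** (Håstad, 2001). A formula yields a list $\mathcal T$ of four-element sets. If the formula is satisfiable, some two-coloring of the elements leaves no set monochromatic. Otherwise, every two-coloring leaves at least $1/10$ of the sets monochromatic. Håstad proves this for any fraction below $1/8$.

**Boolean constraints** (Chan, 2016). Fix $q\ge3$. A formula yields a list of constraints, each on $q$ distinct $\{\pm1\}$-valued variables and each specified by its accepted patterns. If the formula is satisfiable, some assignment satisfies at least half the constraints. Otherwise, every assignment satisfies at most a fraction $4q/2^q$.

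Chan proves the stronger gap $1-\eta$ versus $2q/2^q+\eta$, for every fixed $\eta>0$. The slack covers our two conventions. Weights can be rounded and replaced by repetitions, keeping soundness at most $3q/2^q$.

To obtain distinct variables, first discard patterns that give a repeated variable two values. Make $K=q2^q$ copies of every variable, and impose each constraint on all tuples of distinct copy indices. Completeness is retained. Given an assignment to the copies, drawing the indices with replacement changes its acceptance probability by at most $q^2/K$. Each remaining pattern is then no more likely than under the random original assignment that draws one copy per variable. Soundness is therefore at most $4q/2^q$.

### B.2 Magnifying a probe by two horizons

A *probe* has finite sets $X$ of entries and $Y$ of exits. Each entry $x$ has actions whose transition rows are distributions on $Y$. Let $e_{xa}$ be the change to such a row under Eq. (1). The size of the probe is

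$$
\omega=\max_{v\in[-1,1]^Y}\frac1{|X|}\sum_{x\in X}\max_a|e_{xa}v| .
$$

Given a probe, a list $\mathcal T$ and an integer $L\ge1$, put $\epsilon=1/(4L)$. We build an MDP with hubs $h_i$, $i\in\{0,+,-,\star\}$, and two further layers. Every path from a hub returns to a hub in exactly three steps.

Hub $h_i$ has one action. It moves uniformly over $12L|X||\mathcal T|$ distinct first-layer states of three kinds:

- **Set states.** For each $i'\ne i$ and $T\in\mathcal T$, there are $2L|X|$ copies of $(i,i',T)$. Action $u\in T$ moves to the element state $(\{i,i'\},u)$.
- **Entries.** If $i=0$, there are $3|\mathcal T|$ copies of each $x\in X$, with the probe's actions.
- **Idle states.** Each remaining state moves to a second-layer idle state, which moves to $h_i$.

The second layer also contains the element states and exits. Element state $(\{i,i'\},u)$ has two deterministic actions, leading to $h_i$ and $h_{i'}$. Each exit has three deterministic actions, leading to $h_0$, $h_+$ and $h_-$.

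A hub thus selects each other hub's set states with probability $1/6$, and idles with probability at least $1/4$. Hub $h_0$ enters the probe with probability $\epsilon$. All rows outside the entries are uniform on their support, so $E$ vanishes there.

A *probe policy* chooses one action at each entry and exit. Let $p_\pm$ be its probabilities of reaching $h_\pm$ from a uniform entry, under the kernel being considered. Define $F_P$ and $F_B$ by evaluating

$$
F=\frac{\gamma^3\epsilon\,(p_+-p_-)}{(1-\gamma^3)\big(1-\gamma^3+\gamma^3\epsilon(p_++p_-)\big)} \tag{B.1}
$$

under $P$ and $B$, respectively.

**Lemma B.1 (Separation or mixing).**

1. *If some coloring splits every set, then $\mathrm{Loss}\ge\gamma|F_P-F_B|/2$ for every probe policy.*
2. *If every coloring leaves at least $1/10$ of the sets monochromatic, then $\mathrm{Err}\le43320\,\epsilon\omega$.*

*Proof.* For part 1, identify the two colors with $i,i'$ separately for each pair of hubs. Each element state moves to the hub of its color. Each set state $(i,i',T)$ chooses an element of color $i$. Use the given probe policy. Every path that avoids the probe now returns to its own hub.

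Give reward $\pm1$ at $h_\pm$, reward $\vartheta$ at $h_\star$, and zero elsewhere. Under either kernel, $V(h_\pm)=\pm1/(1-\gamma^3)$ and $V(h_\star)=\vartheta/(1-\gamma^3)$. Moreover,

$$
V(h_0)=\gamma^3\Big[\frac{\epsilon(p_+-p_-)}{1-\gamma^3}+\big(1-\epsilon(p_++p_-)\big)V(h_0)\Big],
$$

so $V(h_0)=F$.

Choose $\vartheta=(1-\gamma^3)(F_P+F_B)/2$, which lies in $[-1,1]$. At an element state for the pair $\{0,\star\}$, compare moving to $h_0$ with moving to $h_\star$. The true gap is $\gamma(F_P-F_B)/2$, and the mixed gap is its negative. This proves part 1.

For part 2, fix any stationary randomized policy and any reward in $[-1,1]^m$. Let $K$ be the three-step transition matrix on hubs, under either $P$ or $B$. For a pair $\{i,i'\}$, color each element by a hub that its element state chooses with probability at least $1/2$.

If all of $T$ has color $i'$, every copy of $(i,i',T)$ reaches $h_{i'}$ with probability at least $1/2$. The same holds with $i,i'$ exchanged. Consequently,

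$$
K_{ii'}+K_{i'i}\ge\tfrac16\cdot\tfrac1{10}\cdot\tfrac12=\tfrac1{120}.
$$

Both diagonal entries are at least $1/4$, so $\sum_l\min\{K_{il},K_{i'l}\}\ge1/120$. Cancelling this common mass shows that $K$ contracts $\operatorname{span}(v)=\max v-\min v$ by the factor $119/120$. Hence

$$
v=y+\gamma^3Kv\quad\Longrightarrow\quad\operatorname{span}(v)\le120\operatorname{span}(y). \tag{B.2}
$$

Apply Eq. (B.2) first to $V_B^\pi$ on the hubs. The expected three-step reward has span at most $6$, so the hub values have span at most $720$. The exit values then have span at most $722$. Each $e_{xa}$ sums to zero, so centering these values gives

$$
\frac1{|X|}\sum_x\max_a|e_{xa}V_B^\pi|\le361\,\omega .
$$

Next, $z=V_B^\pi-V_P^\pi$ satisfies $z=\gamma\Pi_\pi EV_B^\pi+\gamma\Pi_\pi Pz$. The first term is supported on the entries. Unrolling three steps gives $z=y+\gamma^3Kz$ on the hubs, where $y$ vanishes away from $h_0$ and $|y(h_0)|\le361\epsilon\omega$. By Eq. (B.2), $z$ has span at most $43320\epsilon\omega$ on the hubs.

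On the second layer, $z$ is $\gamma$ times an average of its hub values, so the same span bound holds there. The successors of any state with several actions lie either all among the hubs or all in the second layer. The first equality in Eq. (A.1) now proves part 2. □

Below we use $\gamma\ge1/2$ and $1/H\le1-\gamma^3\le3/H$.

### B.3 A rare outcome

*Proof of Theorem 6, part 2.* Take $L=1$, so $\epsilon=1/4$. The probe has one entry with one action. It reaches exit $y_1$ with probability $p=1/(4H)$ and exit $y_0$ otherwise.

Since $p\le1/8$, the induced probability is $p'=3p^2-2p^3\le3p/8$. Hence $\omega=2(p-p')\le1/(2H)$. For an unsatisfiable formula, Lemma B.1 gives $\mathrm{Err}\le5415/H$.

For a satisfiable formula, send $y_0$ to $h_0$ and $y_1$ to $h_+$. Put $\kappa=\gamma^3/[4(1-\gamma^3)]$, so that $1/384\le\kappa p\le1/16$. Equation (B.1) gives

$$
F_P-F_B=\frac1{1-\gamma^3}\cdot\frac{\kappa(p-p')}{(1+\kappa p)(1+\kappa p')}
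\ge\frac H3\cdot\frac{\kappa p}2\ge\frac H{2304}.
$$

Therefore $\mathrm{Loss}\ge H/9216$. The instance has $b=2$ and at most four actions per state. Only the probability $p$ depends on $\gamma$. □

These two estimates hold for every $\gamma\ge1/2$. They also prove part 1 for $2\le b\le5$, where $\Lambda\le2H^2$.

### B.4 Aligning many outcomes

*Proof of Theorem 6, part 1, for $b\ge6$.* Put $q=\lfloor b/2\rfloor$ and $L=\lceil H\rceil$. Apply both reductions of Appendix B.1 to the same formula.

The probe has one entry per constraint and two exits $(u,+1),(u,-1)$ per variable $u$. The actions at a constraint are its accepted patterns $a$, together with the neutral action $a=0$. For each of the constraint's $q$ variables, action $a$ moves to $(u,\sigma)$ with probability

$$
\frac{1+\sigma a_u/2}{2q}.
$$

Each entry thus has $2q\le b$ successors. For fixed $b$ and $\gamma$, the MDP has polynomial size.

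The neutral row is uniform. Every other row has squared norm $5/(8q)$. In both cases, Eq. (1) gives $e_{xa}(u,\sigma)=3\sigma a_u/(32q^2)$. Therefore

$$
e_{xa}v=\frac3{16q^2}\langle a,\bar v\rangle,\qquad\bar v_u=\frac{v(u,+1)-v(u,-1)}2, \tag{B.3}
$$

where the inner product runs over the variables of $x$.

**Unsatisfiable formulas.** By convexity, the maximum defining $\omega$ is attained with every $\bar v_u\in\{\pm1\}$. Fix such a vector, and put $m_x=\max_a|\langle a,\bar v\rangle|$.

For $\tau>0$, draw one uniform sign $\chi$. Then independently give each variable $u$ the value $\sigma$ with probability $e^{\tau\chi\sigma\bar v_u}/(2\cosh\tau)$. Constraint $x$ is satisfied with probability

$$
(2\cosh\tau)^{-q}\sum_{a\text{ accepted by }x}\cosh\big(\tau\langle a,\bar v\rangle\big).
$$

The average of this probability over $x$ is at most $4q/2^q$. Also, $e^{\tau m_x}$ is at most one plus twice the displayed sum. Using $\cosh\tau\le e^{\tau^2/2}$, we obtain

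$$
\frac1{|X|}\sum_xe^{\tau m_x}\le9q\,e^{q\tau^2/2}.
$$

Jensen's inequality, with $\tau=\sqrt{2\log(9q)/q}$, bounds the average of $m_x$ by $\sqrt{2q\log(9q)}$. Equation (B.3) and Lemma B.1 now give

$$
\mathrm{Err}\le t:=\frac{8123\,\epsilon}{q}\sqrt{\frac{2\log(9q)}q}. \tag{B.4}
$$

**Satisfiable formulas.** Let $\bar v$ satisfy at least half the constraints. Send exit $(u,\sigma)$ to $h_+$ if $\sigma=\bar v_u$, and to $h_-$ otherwise. At each satisfied constraint, choose the pattern given by $\bar v$. Use the neutral action at the others.

Under both kernels, $p_++p_-=1$. Apply Eq. (B.3) to $v(u,\sigma)=\sigma\bar v_u$. It shows that passing from $P$ to $B$ increases $p_+-p_-$ by at least $3/(32q)$. Since $\epsilon\le1/(4H)$, the denominator in Eq. (B.1) is at most $12/H^2$. Lemma B.1 gives

$$
\mathrm{Loss}\ge\frac{\gamma^4\epsilon}2\cdot\frac3{32q}\cdot\frac{H^2}{12}\ge\frac{\epsilon H^2}{4096\,q}. \tag{B.5}
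$$

The ratio of the bounds in Eqs. (B.5) and (B.4) is an absolute constant times $H^2\sqrt{q/\log(9q)}$. This is at least $c\Lambda$ for an absolute $c>0$. □

### B.5 The approximation threshold

*Proof of Corollary 7.* Let $\mathcal Q$ be either $\mathrm{Err}$ or $\mathrm{Loss}$. An $\alpha$-approximation, with $\alpha\ge1$, returns $U$ such that $\mathcal Q\le U\le\alpha\mathcal Q$. Since $\mathrm{Loss}\le\mathcal Q\le\mathrm{Err}$, Theorem 5 gives $\alpha=C\Lambda$.

Suppose that some algorithm has $\alpha<c\Lambda$. Then $c\Lambda>1$, so part 1 of Theorem 6 applies. The algorithm returns at most $\alpha t$ for unsatisfiable formulas and at least $c\Lambda t$ for satisfiable ones. It therefore decides satisfiability.

For the last claim, use part 2, whose state count $n$ is determined by the formula. Choose an integer $H>10^4$ of polynomial bit length with $H^\delta>10^8n^k$. Then $n^kH^{2-\delta}<H^2/10^8$, so an algorithm with this factor would again separate the two cases. □
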